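\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\Cum}{\operatorname{Cum}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\head}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\ithead}[1]{\medskip\noindent{\it #1.}}

\begin{document}

\title{A short proof of the cumulant limits for walks and triangles on Erd\H os--R\'enyi random graphs with large interaction radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider random graphs on $N$ vertices whose edges $\{i,j\}$ appear independently with probabilities $(c/N)e^{-\psi^2((i-j)/R)}$. Here $\psi\ge0$ is even, continuous, non-decreasing on $[0,\infty)$ and subject to an integrability condition. Khorunzhiy studied the cumulants of the (weighted) numbers of $q$-step walks and of triangles as $R\to\infty$, $R=o(N)$, $c=o(N)$, and obtained their limits in three regimes for each of the two variables.

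We give a short self-contained proof that treats all these cases together. After division by $cR$, each cumulant is a polynomial with convergent coefficients in one parameter, which is $cR/N$ for walks and $c^2R/N^2$ for triangles. The three limits are the leading coefficient, the value and the lowest coefficient of the limiting polynomial. The explicit leading coefficient for walks comes from counting bipartite trees by degrees.

One formula of the original statement, for walks in the intermediate regime, is incorrect because it omits some diagrams. We show this and prove the corrected version.
\end{abstract}

\section{Introduction}

Many statistics of a random graph are polynomials in the entries of its adjacency matrix $A$. In the Erd\H os--R\'enyi ensemble $G(N,p)$, the entries above the diagonal are independent Bernoulli variables with mean $p$, and
\[
X=\Tr A^3,\qquad Y^{(q)}=\sum_{i,j}(A^q)_{ij} \tag{1.1}
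\]
are six times the number of triangles and the number of $q$-step walks. For $p=c/N$, the number of triangles is asymptotically Poisson when $c$ is fixed, and asymptotically normal when $c\to\infty$, $c=o(N)$. Cumulants are a standard route to such results \cite[Chapter 6]{JLR}. Khorunzhiy \cite{K08} studied the cumulants of the variables (1.1) by means of connected diagrams.

In \cite{K24}, he passed to an ensemble in which the edge probability $p=c/N$ is damped at distances larger than an interaction radius $R$. The main results of that paper, Theorems 2.1--2.3, give the limits of all cumulants of $Y^{(q)}$ and $X$ in three regimes each. The proof bounds and evaluates the weights of diagrams by recurrences. It then arranges the diagrams in a table by their numbers of edges and vertices, and finds the dominant cells for each model and each regime, using a dual graph in the case of triangles. The explicit values come from a coloured Pr\"ufer code, whose bijectivity is taken from \cite{K22}.

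In the present paper we give a shorter proof. It works under the hypotheses of \cite{K24} on the damping profile (condition (A) below), in the limit $R\to\infty$, $R=o(N)$, $c=o(N)$. We keep the classical expansion over connected diagrams \cite{MM,K08,K24} and replace the rest of the argument by three observations.

First, the contribution of any connected diagram is a single Riemann sum, to which dominated convergence applies. Second, for a diagram with $v$ vertices and $\ell$ edges, the order of this contribution factors as
\[
NR^{v-1}p^{\ell}=cR\cdot (Rp^d)^{v-2}\cdot p^{\,\ell-1-d(v-2)}, \tag{1.2}
\]
where $d=1$ for walks and $d=2$ for triangles. The last exponent is never negative. Hence the cumulant divided by $cR$ is a polynomial in $Rp^d$ with convergent coefficients, and the regimes need no separate analysis. Third, the bipartite graph that records which walk uses which edge is a tree for the diagrams of top degree. Their weighted number therefore follows from the count of bipartite trees with given degrees, which is a short induction.

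No result of \cite{K08,K22,K24} is used. One part of the original statement has to be changed: the closed formula \cite[(2.12)--(2.13)]{K24} for walks in the intermediate regime is false. The limit exists and is the sum over all tree-type diagrams, as asserted in \cite{K24} and, for $G(N,c/N)$, in \cite[Theorem 4.1]{K08}. The closed formula counts only some of these diagrams, and we determine which ones.

The ingredients have precedents. For walks on $G(N,p)$, diagrams with cycles are discarded in a similar way in \cite{K08}. The number $d$ is the ratio $(\ell-1)/(v-2)$ for a path or a triangle, familiar from the theory of $K_2$-balanced graphs \cite{JLR}. Liu and Privault \cite{LP} encode diagrams by set partitions, as we do, and obtain growth rates of cumulants in the random-connection model from convex hulls in the plane of vertex and edge counts. Hypertrees govern the leading terms of cumulants in M\'eliot's work on graphons \cite{Me}. The count of trees by degrees, and its proof by deleting a leaf, are classical \cite{Mo}.

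Section 2 states the results. Section 3 introduces diagrams and computes their weights, and Section 4 proves the convergence of cumulants. Section 5 deduces the limit theorems. In Section 6 we count diagrams and obtain the explicit expressions.

\section{Main results}

Let $N=2n+1$, $L_N=\{-n,\dots,n\}$, $c>0$ and $p=c/N$. Let $a_{ij}$, $-n\le i<j\le n$, be independent Bernoulli variables, and fix $\alpha\in\{0,1\}$. The law of these variables and the symmetric matrix $A$ with zero diagonal are given by
\[
\mathbb P(a_{ij}=1)=p\,e^{-\psi^2((i-j)/R)},\qquad
A_{ij}=\Big(1+\alpha\psi^2\Big(\frac{i-j}{R}\Big)\Big)a_{ij}. \tag{2.1}
\]
We define $X$ and $Y=Y^{(q)}$ by (1.1), write $\Cum_k$ for the $k$-th cumulant, and put
\[
h_m(x)=\big(1+\alpha\psi^2(x)\big)^m e^{-\psi^2(x)},\qquad V_m=\int_{\mathbb R}h_m(x)\,dx. \tag{2.2}
\]
Our hypothesis on $\psi$ is the following.

\medskip\noindent
(A) {\it The function $\psi\ge0$ is even, continuous and non-decreasing on $[0,\infty)$, and $V_m<\infty$ for all integers $m\ge0$.}

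\medskip\noindent
For $\alpha=0$ all the $V_m$ equal $V_0$, so the last requirement is just $V_0<\infty$. Limits are taken as
\[
R\to\infty,\qquad R/N\to0,\qquad c/N\to0. \tag{2.3}
\]

The answers are sums over diagrams. A {\it diagram} $D$ is an ordered $k$-tuple of walks, taken up to renaming of the vertices; these are $q$-step walks for $Y$ and closed $3$-step walks for $X$. It is {\it connected} if the walks cannot be split into two non-empty groups with no common edge. Suppose that the walks cover a graph $G_D$ with vertices $1,\dots,v$ and pass $m(ab)$ times in total along the edge $ab$. The {\it weight} of a connected diagram is
\[
w(D)=\int_{\mathbb R^{v-1}}\ \prod_{ab\in E(G_D)}h_{m(ab)}(x_a-x_b)\ dx_2\cdots dx_v,\qquad x_1=0. \tag{2.4}
\]
If $G_D$ is a tree, the differences along its edges can be taken as the variables of integration, and $w(D)=\prod_{ab}V_{m(ab)}$.

\head{Theorem 2.1} {\it Assume {\rm (A)}. Fix $q,k\ge1$ and put $M=k(q-1)+1$, $s=cR/N$. Let $F_{k,j}$ be the total weight of the connected diagrams of $k$ walks of $q$ steps whose graph is a tree with $j+1$ edges. Then, in the limit {\rm (2.3)} and whatever the behaviour of $s$,
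\[
\frac1{cR}\Cum_k(Y)=\sum_{j=0}^{M-1}\big(F_{k,j}+o(1)\big)s^j. \tag{2.5}
\]
Moreover:

\noindent i) if $s\to\infty$, then
\[
\frac1{cR}\Cum_k\Big(\frac{Y}{s^{q-1}}\Big)\to F_{k,M-1}
=\frac{2^{k-1}q^k}{M}\sum_{\substack{n_1,\dots,n_M\ge0\\ n_1+\dots+n_M=k-1}}\binom{k-1}{n_1,\dots,n_M}\prod_{j=1}^M V_{n_j+1}, \tag{2.6}
\]
which for $\alpha=0$ equals $2^{k-1}q^kM^{k-2}V_0^M$;

\noindent ii) if $s\to s_0\in(0,\infty)$, then
\[
\frac1{cR}\Cum_k(Y)\to F_k(s_0):=\sum_{j=0}^{M-1}F_{k,j}\,s_0^j; \tag{2.7}
\]
iii) if $s\to0$, then}
\[
\frac1{cR}\Cum_k(Y)\to F_{k,0}=2^{k-1}V_{kq}. \tag{2.8}
\]

\ithead{Remark 1} The cases $\alpha=0$ and $\alpha=1$ correspond to Theorems 2.1 and 2.2 of \cite{K24}. The assumption $c\to\infty$ made there is not needed. Grouping the terms of (2.6) by the numbers $\sigma_i=\#\{j:n_j=i\}$ gives the form of \cite[(2.18)]{K24}:
\[
F_{k,M-1}=\frac{2^{k-1}q^k(k-1)!}{M}\sum_{\substack{\sum_i\sigma_i=M\\ \sum_i i\sigma_i=k-1}}\frac{M!}{\sigma_0!}\,V_1^{\sigma_0}\prod_{i=1}^{k-1}\frac1{\sigma_i!}\Big(\frac{V_{i+1}}{i!}\Big)^{\sigma_i}.
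\]

\ithead{Remark 2} Relation (2.7) replaces \cite[(2.12)--(2.13)]{K24}. For $\alpha=0$ and $k=q=2$, we have $F_2(s)=2V_0+10V_0^2s+8V_0^3s^2$. The formula of \cite{K24}, even after its indices are adjusted, has $8$ in place of $10$. Subsection 6.3 explains the difference and confirms the value $10$ by an independent computation.

\head{Theorem 2.2} {\it Assume {\rm (A)}. Fix $k\ge1$ and put $s=c^2R/N^2$. Let $\Theta_{k,j}$ be the total weight of the connected diagrams of $k$ closed $3$-step walks whose graph has $j+2$ vertices and $2j+1$ edges. Then, in the limit {\rm (2.3)} and whatever the behaviour of $s$,
\[
\frac1{cR}\Cum_k(X)=\sum_{j=1}^{k}\big(\Theta_{k,j}+o(1)\big)s^j. \tag{2.9}
\]
Moreover:

\noindent i) if $s\to\infty$, then $(cR)^{-1}\Cum_k(X/s)\to\Theta_{k,k}$;

\noindent ii) if $s\to s_0\in(0,\infty)$, then $(cR)^{-1}\Cum_k(X)\to\sum_{j=1}^k\Theta_{k,j}s_0^j$;

\noindent iii) if $s\to0$, then
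\[
\frac{N^2}{c^3R^2}\Cum_k(X)\to\Theta_{k,1}=6^{k-1}H_k,\qquad
H_k=\frac1{2\pi}\int_{\mathbb R}\hat h_k(t)^3\,dt, \tag{2.10}
\]
where $\hat h_k(t)=\int h_k(x)e^{-itx}dx$.}

\ithead{Remark 3} Parts i)--iii) are Theorem 2.3 of \cite{K24}. Both of our theorems also hold for the homogeneous ensemble $\psi=0$, $R=N\to\infty$, $c=o(N)$, with $w(D)$, $V_m$ and $H_k$ replaced by $1$.

\section{Diagrams and their weights}

\subsection{Diagrams and incidence graphs}

We treat the two models together. For $Z=Y$, let $\Gamma$ be the path with $q$ edges and put $d=1$. For $Z=X$, let $\Gamma$ be the triangle and put $q=3$, $d=2$. In both cases $\Gamma$ has $q$ edges and $2+(q-1)/d$ labelled vertices, $s=Rp^d$, and
\[
Z=\sum_{y:V(\Gamma)\to L_N}\ \prod_{ab\in E(\Gamma)}A_{y_ay_b}.
\]

Take disjoint copies $\Gamma_1,\dots,\Gamma_k$ of $\Gamma$. We call them {\it elements}, and call their $kq$ edges {\it steps}. Formally, a diagram $D$ is a partition of the vertices of $\Gamma_1\sqcup\dots\sqcup\Gamma_k$ in which no step has both ends in one block. The number of diagrams is finite and does not depend on $N$. The simple graph $G_D$ has the blocks as vertices, and two blocks are adjacent when some step joins them. We denote its numbers of vertices and edges by $v=v(D)$ and $\ell=\ell(D)$.

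The {\it incidence graph} $B_D$ is a bipartite multigraph. Its nodes are the $k$ elements and the $\ell$ edges of $G_D$. Each step gives one link, from its element to the edge that it covers. Thus $D$ is connected exactly when $B_D$ is. In that case $G_D$ is connected too, and the elements can be listed so that each one after the first shares an edge with an earlier one.

\subsection{Contributions of connected diagrams}

Put
\[
S(D)=\sum_{\substack{y_1,\dots,y_v\in L_N\\ \text{distinct}}}\ \prod_{ab\in E(G_D)}h_{m(ab)}\Big(\frac{y_a-y_b}{R}\Big).
\]

\head{Lemma 3.1} {\it With an implied constant that depends only on $k$,}
\[
\Cum_k(Z)=\sum_{D\ \mathrm{connected}}\big(1+O(p)\big)\,p^{\ell(D)}S(D).
\]

\ithead{Proof} By multilinearity, $\Cum_k(Z)$ is the sum, over all labellings $y$ of the vertices of the $k$ elements by points of $L_N$, of the mixed cumulants
\[
\cum(U_1,\dots,U_k)=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{\rho\in\pi}\E\prod_{i\in\rho}U_i,
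\qquad U_i=\prod_{ab\in E(\Gamma_i)}A_{y_ay_b}.
\]
Here $\pi$ runs over the partitions of $\{1,\dots,k\}$. Since $A$ has zero diagonal, we may discard the labellings that agree at the two ends of a step. Each remaining labelling is a diagram $D$ together with distinct labels for its blocks.

If $D$ is not connected, the $U_i$ split into two independent families, and the mixed cumulant vanishes. Let $D$ be connected. The term with $|\pi|=1$ is $p^\ell$ times the corresponding summand of $S(D)$, which is positive. Each $U_i$ is a positive constant times the indicator that all its edges are present. Hence $\prod_{\rho}\E\prod_{i\in\rho}U_i$ is a constant independent of $\pi$ times a product of edge probabilities, in which an edge occurs once for every $\rho$ that uses it. If $|\pi|\ge2$, connectedness forces some edge to occur twice. The product is then at most $p$ times the term with $|\pi|=1$. $\Box$

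\head{Lemma 3.2} {\it Assume {\rm (A)}. For every connected diagram, $w(D)$ is finite, and $S(D)/(NR^{v-1})\to w(D)$ in the limit {\rm (2.3)}.}

\ithead{Proof} An integer vector $z=(0,z_2,\dots,z_v)$ has $(N-\operatorname{diam}z)_+$ translates with all coordinates in $L_N$, where $\operatorname{diam}z=\max z_a-\min z_a$. Writing $z_a=\lfloor Rx_a\rfloor$ with $x_1=0$, we get the identity
\[
\frac{S(D)}{NR^{v-1}}=\int_{\mathbb R^{v-1}}\mathbf 1_{\{z_a\text{ distinct}\}}\Big(1-\frac{\operatorname{diam}z}{N}\Big)_+\prod_{ab\in E(G_D)}h_{m(ab)}\Big(\frac{z_a-z_b}{R}\Big)\,dx_2\cdots dx_v .
\]
Since $R\to\infty$ and $R/N\to0$, the integrand tends almost everywhere to that of (2.4).

It remains to dominate it. The function $(1+\alpha u)^me^{-u}$ decreases for large $u$, and $\psi^2(x)$ tends monotonically to infinity with $|x|$ because $V_0<\infty$. So $g(x)=\max_{|t-x|\le1}h_{kq}(t)$ equals $h_{kq}(|x|-1)$ for large $|x|$, and is bounded and integrable. For $R\ge1$, the factor of an edge $ab$ is at most $g(x_a-x_b)$. Use this bound on a spanning tree of $G_D$, and the bound $\sup g$ on the other edges. The resulting majorant has the finite integral $(\sup g)^{\ell-v+1}(\int g)^{v-1}$. $\Box$

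\medskip
In the homogeneous ensemble $S(D)=N(N-1)\cdots(N-v+1)$, so the conclusion of Lemma 3.2 holds with $w(D)=1$. This is the only change needed for Remark 3.

\section{Cumulants of $Y$ and $X$}

\subsection{Tree-type diagrams}

\head{Lemma 4.1} {\it Every connected diagram satisfies
\[
d(v-2)\le\ell-1\le k(q-1).
\]
The second inequality is an equality if and only if $B_D$ is a tree.}

\ithead{Proof} The multigraph $B_D$ is connected and has $k+\ell$ nodes and $kq$ links. This gives the second inequality and its case of equality. For walks, the first inequality holds because $G_D$ is connected. For triangles, add the elements one at a time, each sharing an edge with an earlier one. The first element has $v=\ell=3$. Each later one brings at most one new vertex, and a new vertex comes with two new edges. $\Box$

\medskip
We call $\delta(D)=\ell-1-d(v-2)\ge0$ the {\it excess} of a connected diagram, and say that $D$ is of {\it tree type} if $\delta(D)=0$. The tree-type diagrams with $v=j+2$ are exactly those in the definitions of $F_{k,j}$ and $\Theta_{k,j}$. We call a connected diagram {\it maximal} if $v-2=k(q-1)/d$. By Lemma 4.1, such a diagram is of tree type and its incidence graph is a tree.

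\subsection{Proof of Theorems 2.1 and 2.2}

Lemmas 3.1 and 3.2 and the identity (1.2) give
\[
\frac1{cR}\Cum_k(Z)=\sum_{D\ \mathrm{connected}}\big(w(D)+o(1)\big)\,p^{\delta(D)}\,s^{v(D)-2}. \tag{4.1}
\]
The sum is finite and $p\to0$. So the coefficient of $s^j$ tends to the total weight of the tree-type diagrams with $j+2$ vertices. By Lemma 4.1, the exponents lie in the range $0\le j\le k(q-1)$ for walks and $1\le j\le k$ for triangles. This proves (2.5) and (2.9). The convergence in i), ii) and iii) follows by taking the highest term, all terms and the lowest term, respectively.

We now evaluate the lowest coefficients. On two given vertices there are two $q$-step walks. Up to exchanging the vertices, this gives $2^{k-1}$ diagrams, each of weight $V_{kq}$, and (2.8) follows. On three given vertices there are six closed $3$-step walks. This gives $6^{k}/3!=6^{k-1}$ diagrams, each of weight $(h_k*h_k*h_k)(0)$. Since $h_k\in L^1\cap L^\infty$, this convolution is continuous and $\hat h_k^3$ is integrable. Fourier inversion yields (2.10).

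Only the explicit value in (2.6) remains. It is the total weight of the maximal diagrams, which we compute in Subsections 6.1 and 6.2. $\Box$

\section{Limit theorems for walks and triangles}

The limit theorems of \cite[Section 6]{K24} also follow without separating the three regimes.

\head{Theorem 5.1} {\it Assume {\rm (A)}, {\rm (2.3)} and $cR\to\infty$.

\noindent i) The variable $(Y-\E Y)/\sqrt{\Var Y}$ converges in law to $\mathcal N(0,1)$. The same holds for $X$ if $c^3R^2/N^2\to\infty$.

\noindent ii) Let $c^3R^2/N^2\to\Lambda\in(0,\infty)$. If $\alpha=0$, then $X/6$ converges in law to a Poisson variable with mean $\Lambda H_1/6$. If $\alpha=1$, suppose, as in \cite{K24}, that $H_k=\E\zeta^k$ for all $k\ge1$, where $\E e^{t\zeta}<\infty$ for $t$ near $0$. Then $X/6$ converges in law to a compound Poisson variable with rate $\Lambda/6$ and jumps distributed as $\zeta$.}

\ithead{Proof} Put $b=cR$, $L=(1+s)^{q-1}$ for $Z=Y$, and $b=cRs/(1+s)$, $L=1+s$ for $Z=X$. By (2.5) and (2.9), $\Cum_k(Z)=O(bL^k)$. For $k=2$ the limiting coefficients are non-negative. The lowest one is positive, and so is the highest, because two elements glued along one step form a maximal diagram. Hence $\Var Z\ge\mathrm{const}\cdot bL^2$. The $k$-th cumulant of the standardized variable is therefore $O(b^{1-k/2})$. Under the assumptions of i) we have $b\to\infty$, and the method of moments applies.

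In case ii), $s\to0$, and (2.10) gives $\Cum_k(X/6)\to\Lambda H_k/6$. These are the cumulants of the stated laws, which are determined by their moments. $\Box$

\head{Theorem 5.2} {\it Assume {\rm (A)} with $\alpha=0$. Let $c=N^{1-\sigma}$ and $R=\gamma N^{\sigma}$, where $0<\sigma<1$ and $\gamma>0$, and let all the graphs be defined on one probability space. Then, almost surely, the mean degree $Y^{(1)}/N$ tends to $\gamma V_0$, while the number of triangles is asymptotic to $\gamma^2H_1N^{1-\sigma}/6$.}

\ithead{Proof} Take $b=cR=\gamma N$ for $Z=Y^{(1)}$, and $b=c^3R^2/N^2=\gamma^2N^{1-\sigma}$ for $Z=X$. By (2.5) and (2.10), all cumulants of $Z$ are $O(b)$, and $\E Z/b$ tends to $V_0$ and $H_1$, respectively. The central moment of order $2r$ is a sum of products of at most $r$ cumulants. Hence $\mathbb P(|Z-\E Z|>\varepsilon b)=O(b^{-r})$. For large $r$ this is summable in $N$, and the Borel--Cantelli lemma applies. $\Box$

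\section{Counting tree-type diagrams}

\subsection{Bipartite trees and gluings}

\head{Lemma 6.1} {\it Let $r_1,\dots,r_k$ and $m_1,\dots,m_M$ be two sequences of positive integers, each with sum $k+M-1$. The number of bipartite trees with $k$ labelled black nodes of degrees $r_i$ and $M$ labelled white nodes of degrees $m_j$ is}
\[
\binom{M-1}{r_1-1,\dots,r_k-1}\binom{k-1}{m_1-1,\dots,m_M-1}.
\]

\ithead{Proof} We use induction on $k+M$, the case $k=M=1$ being clear. The mean degree is less than $2$, so by symmetry we may assume $r_k=1$. This leaf is attached to a white node $j$ with $m_j\ge2$. Deleting it lowers $k$ and $m_j$ by one and leaves the first multinomial coefficient unchanged. Summing over $j$ restores the second one, by Pascal's rule. $\Box$

\medskip
For the moment, let $\Gamma_1,\dots,\Gamma_k$ be any disjoint simple graphs, where $\Gamma_i$ has $v_i$ vertices and $r_i\ge1$ edges. A {\it gluing} is a partition of all their edges into classes, together with a direction for each edge, given up to reversal of whole classes. Within each class, it identifies all the tails and identifies all the heads. Its incidence graph has one link for each edge, from the graph $\Gamma_i$ containing that edge to its class. If the incidence graph is a tree, we speak of a {\it tree gluing}. The number of classes is then $M=\sum_ir_i-k+1$.

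\head{Lemma 6.2} {\it A tree gluing produces a simple graph with $2+\sum_i(v_i-2)$ vertices, in which every $\Gamma_i$ is embedded and whose edges are the $M$ classes. Moreover,}
\[
\sum_{\text{tree gluings}}\ \prod_{\text{classes }C}V_{|C|}
=\frac{2^{k-1}r_1\cdots r_k}{M}\sum_{n_1+\dots+n_M=k-1}\binom{k-1}{n_1,\dots,n_M}\prod_{j=1}^MV_{n_j+1}. \tag{6.1}
\]

\ithead{Proof} Add the graphs one at a time, each sharing a class with an earlier one. Since the incidence graph has no cycle, the edges of the added graph lie in distinct classes, and exactly one of these classes has occurred before. So this graph is attached along one edge, and its other $v_i-2$ vertices and $r_i-1$ edges are new. This proves the first assertion.

Now number the classes and choose one of the two directions for each class, in $M!\,2^M$ ways. A tree gluing with these choices is the same as the following data:
\begin{itemize}
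\item a labelled bipartite tree with black degrees $r_i$ and $M$ white nodes;
\item for each $i$, a bijection between the edges of $\Gamma_i$ and the links at the black node $i$, which gives $\prod_i r_i!$ choices;
\item a direction for every edge, which gives $2^{M+k-1}$ choices.
\end{itemize}
The sizes of the classes are the white degrees $m_j=n_j+1$. Lemma 6.1 now gives (6.1), because
\[
\frac{2^{M+k-1}\prod_ir_i!}{M!\,2^M}\cdot\frac{(M-1)!}{\prod_i(r_i-1)!}=\frac{2^{k-1}r_1\cdots r_k}{M}.\qquad\Box
\]

\subsection{Proof of relation (2.6)}

Let the $\Gamma_i$ again be copies of $\Gamma$. A maximal diagram $D$ defines a gluing: the steps that cover the same edge of $G_D$ form a class and are directed alike. Its incidence graph is the tree $B_D$. Conversely, by Lemma 6.2, every tree gluing produces a connected diagram with $2+k(q-1)/d$ vertices, that is, a maximal one, and this diagram defines the same gluing. Finally, the diagram produced by the gluing of $D$ refines $D$ and has the same number of blocks, so it equals $D$.

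Thus maximal diagrams correspond bijectively to tree gluings. For walks $w(D)=\prod_CV_{|C|}$, and (6.1) with all $r_i=q$ is (2.6). If $\alpha=0$, the sum in (2.6) equals $M^{k-1}V_0^M$ by the multinomial theorem. This completes the proof of Theorem 2.1. $\Box$

\subsection{Explicit values in the intermediate regime}

This subsection is not needed for the proofs above. It compares our limits with the expressions printed in \cite{K24}.

\ithead{Walks} Let $\alpha=0$, and let $T(r)$ be the number of diagrams of a single $q$-step walk whose graph is a tree with $r$ edges. In a tree-type diagram $D$, the $i$-th walk covers a subtree of $G_D$ with $r_i$ edges, and $D$ defines a gluing of these subtrees. Consider only the diagrams for which this is a tree gluing. Both $G_D$ and the glued graph are then trees with $\mu=\sum_ir_i-k+1$ edges. The argument of Subsection 6.2 identifies these diagrams with the tree gluings of $k$ one-walk tree-type diagrams. By (6.1), they contribute to $F_k(s)$ the amount
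\[
\sum_{1\le r_1,\dots,r_k\le q}2^{k-1}\mu^{k-2}\,V_0^{\mu}\,s^{\mu-1}\prod_{i=1}^kr_iT(r_i). \tag{6.2}
\]
The coefficient of $s^{l-k}$ in (6.2) is exactly the number $\phi_k^{(q,l)}$ of \cite[(2.13)]{K24}. So (6.2) is \cite[(2.12)]{K24}, once the power of $s$ and the range of $l$ are corrected. For $k,q\ge2$ and $s>0$, it is strictly smaller than $F_k(s)$, since it omits the diagrams in which two walks share two edges.

For example, let $k=q=2$, with either value of $\alpha$. On a labelled path with two edges, there are $4$ pairs of walks in which both walks use both edges. There are $16$ further connected pairs covering the path, in which one of the walks stays on one edge. Dividing by the two symmetries of the path, and using (2.6) and (2.8) for the other coefficients, we get
\[
F_2(s)=2V_4+\big(8V_1V_3+2V_2^2\big)s+8V_1^2V_2\,s^2. \tag{6.3}
\]
The term $2V_2^2s$ is missing from (6.2) and from \cite[(2.20)]{K24}.

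One can check (6.3) without diagrams in the homogeneous ensemble, where $s=c$. There $Y^{(2)}=2\sum_ea_e+2\sum_{e\sim f}a_ea_f$, the second sum being over unordered pairs of distinct adjacent edges. Expanding in the centred variables $a_e-p$ gives
\[
\Var Y^{(2)}=\binom N2p(1-p)\big(2+4(N-2)p\big)^2+4N\binom{N-1}2p^2(1-p)^2 .
\]
For fixed $c$, the ratio $\Var Y^{(2)}/(cN)$ tends to $2+10c+8c^2$, as (6.3) predicts.

\ithead{Triangles} By Subsection 6.2 and (6.1) with unit weights, there are $2^{k-1}3^k(2k+1)^{k-2}$ maximal diagrams, in agreement with \cite[(2.27)]{K24}. In particular,
\[
\Theta_{1,1}=H_1,\qquad\Theta_{2,1}=6H_2,\qquad\Theta_{2,2}=18\int_{\mathbb R}h_2(x)\,(h_1*h_1)(x)^2\,dx. \tag{6.4}
\]

Now build a tree-type diagram as in the proof of Lemma 4.1. The excess never decreases, so an element that brings no new vertex brings no new edge. A new vertex creates exactly one new triangle in the graph. Hence every element either brings a vertex or repeats the triangle of an earlier element, and a diagram with $j+2$ vertices has exactly $j$ distinct triangles.

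Such a diagram is specified by a partition of the $k$ elements into $j$ groups, a maximal diagram formed by the first elements of the groups, and one of $6$ positions for each remaining element. In the homogeneous ensemble this gives
\[
\Theta_{k,j}=\genfrac\{\}{0pt}{}{k}{j}\,6^{k-j}\,2^{j-1}3^j(2j+1)^{j-2}
=3\cdot6^{k-1}\genfrac\{\}{0pt}{}{k}{j}(2j+1)^{j-2}, \tag{6.5}
\]
where the braces denote Stirling numbers of the second kind. Relations (6.4) and (6.5) correct the values given in the remarks \cite[(2.25), (2.26), (2.28)]{K24}.

\end{document}
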